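\documentclass{article}

\usepackage{hyperref,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\title{Leaves and Traps of Satisficing Paths in Pure Strategy Games: a Complete Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many algorithms in multi-agent reinforcement learning (MARL) obey the ``win-stay, lose-shift'' principle: an agent whose regret is at most $\epsilon$ keeps its strategy, and any other agent may revise freely. The resulting sequences of joint strategies are called satisficing paths. Fu, Huang, Wang and Wang gave a sufficient condition for every initial joint strategy to have a finite satisficing path to an equilibrium, and asked for a necessary and sufficient one. This paper gives such a condition for every $\epsilon\geq0$ and every continuous game on compact, connected and locally path-connected strategy sets. Neither convexity nor analyticity is assumed. The condition is effective: in semi-algebraic games it is decidable whether an equilibrium can be reached from every initial joint strategy, although it is undecidable whether one can be reached from a given initial joint strategy. Apart from one borderline case, the answer depends only on the traps of the game, which are the sub-games whose frozen agents are always satisfied. In particular, $\epsilon$-equilibria can be approached from everywhere if and only if each trap contains one, and then arbitrarily small steps by one agent at a time suffice.
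\end{abstract}

\section{Introduction}

Game theory describes the stable outcomes of strategic interaction by equilibria, at which no agent gains by changing its strategy alone. The existence of an equilibrium does not say whether agents who start elsewhere can get there. This second issue matters especially in machine learning, where strategies are often the parameters of a model and payoffs are far from concave.

In multi-agent reinforcement learning (MARL), agents repeatedly evaluate and revise their strategies, and so produce a sequence $(s^k)_{k\geq0}$ of joint strategies. Many decentralized algorithms are built on the ``win-stay, lose-shift'' principle \cite{FY,GL,YAY}, under which an agent that plays an $\epsilon$-best response does not revise. A sequence that respects this constraint is an $\epsilon$-satisficing path \cite{YAY}. If no such path leads from $s^0$ to an equilibrium, then every algorithm obeying the principle fails from $s^0$, whatever information it uses.

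Fu, Huang, Wang and Wang \cite{FHWW} studied these paths in general pure strategy games, and allowed the agents to revise in groups. They proved that finite paths to equilibrium exist when $\epsilon=0$, the strategy sets are convex and compact, the payoffs are continuous and partially analytic, and every sub-game has an equilibrium. Their first open problem asks for a characterization, which is sought here for all $\epsilon\geq0$.

\begin{question}\label{question}
Exactly which games have a finite grouped $\epsilon$-satisficing path from every initial joint strategy to an $\epsilon$-equilibrium?
\end{question}

\textbf{Contributions.} Question~\ref{question} is answered for continuous games on compact, connected and locally path-connected strategy sets.

$1)$ The joint strategy space is partitioned into \emph{leaves}, obtained by taking connected components in as many rounds as there are groups. Paths exist from everywhere if and only if every leaf other than an equilibrium can be left in one step (Theorem~\ref{theorem:exact}).

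$2)$ Consequently, the property in Question~\ref{question} is decidable for semi-algebraic games. The same question for one given initial joint strategy is undecidable, even with four players and piecewise linear payoffs (Theorem~\ref{theorem:decide}).

$3)$ Every failure is traced to a sub-game. A \emph{trap} is a sub-game whose frozen groups are always satisfied, and its \emph{defect} is the least tolerance at which its free groups have an approximate equilibrium. If some trap has defect above $\epsilon$, then from some initial joint strategies no $\epsilon$-equilibrium can even be approached. Otherwise $\epsilon$-equilibria can be approached from everywhere. If, in addition, all proper traps have defect below $\epsilon$, they are reached in finitely many steps (Theorem~\ref{theorem:threshold}).

In brief, for $\epsilon>0$ the sub-game hypothesis of \cite{FHWW} suffices without convexity or analyticity, and it is necessary if the conclusion is to hold in all sub-games for all $\epsilon>0$. The steps can be made arbitrarily small. For $\epsilon=0$, analyticity cannot be weakened to smoothness.

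Section~\ref{section:formalization} fixes the notation and defines leaves and traps. Section~\ref{section:topology} proves two structure theorems about them. Section~\ref{section:existence} derives the characterization and its applications, and Section~\ref{section:discussion} discusses their scope.

\textbf{Related work.} Satisficing paths underlie the regret testing procedures of \cite{FY,GL}. They were formalized in \cite{YAY}, where their existence was proved for two-player and symmetric Markov games and all $\epsilon\geq0$. For $\epsilon=0$, existence was proved for mixed extensions of finite games in \cite{YAPY}, and for finite Markov games in \cite{FHWW}. The last two proofs maximize the number of unsatisfied players or groups and then use an indifference argument, which has no evident counterpart for $\epsilon>0$; see \cite[Section~9]{YHAPY}. All these conditions are sufficient only.

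With finitely many pure strategies, Question~\ref{question} concerns the sink components of a finite graph, in analogy with the sink equilibria of \cite{GMV}. This setting is studied in \cite{YHAPY}, and the related connectivity of best-response graphs in random games is studied in \cite{JSST}. Whether equilibria in sub-games force improvement paths to equilibrium was examined in \cite{TY,FJS}, with a wider notion of sub-game. The answer there is negative from three players on, unless a condition such as uniqueness is added. A separate line of work asks whether an update rule of a prescribed type converges to equilibrium \cite{HM03,HM06,MPPS,BPP}.

Three tools below have classical sources. Leaves are modeled on the orbits of families of vector fields \cite{Sussmann}. The alternating count over the vertices of a cube is familiar from decision tree complexity \cite{RV}. Lemma~\ref{lemma:cube} is proved by the continuation method of Leray and Schauder \cite{LS}.

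\section{Formalization}\label{section:formalization}

\subsection{Pure strategy game}

A pure strategy game $G=(I,(S_i)_{i\in I},(g_i)_{i\in I})$ has a finite player set $I$, strategy sets $S_i$, and payoffs $g_i:S\to\mathbb{R}$ on $S=\prod_i S_i$. The following is assumed throughout.

\begin{assumption}\label{assumption}
Each $S_i$ is a non-empty, compact, connected and locally path-connected topological space, and each $g_i$ is continuous.
\end{assumption}

Such spaces are path-connected. They include convex compact subsets of topological vector spaces, compact connected manifolds, and compact connected semi-algebraic sets.

As in \cite{FHWW}, a group set $P$ is a partition of $I$. Singleton groups give the usual ungrouped theory. For $p\in P$ write $S_p=\prod_{i\in p}S_i$. For $Q\subset P$ write $S_Q=\prod_{p\in Q}S_p$ and $s=(s_Q,s_{-Q})$. The regret of a group and the overall regret are
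$$
r_p(s)=\max_{i\in p}\Big(\max_{a\in S_i}g_i(a,s_{-i})-g_i(s)\Big),\qquad r(s)=\max_{p\in P}r_p(s).
$$
These functions are continuous, by compactness. A joint strategy $s$ is an $\epsilon$-equilibrium if $r(s)\leq\epsilon$, and an equilibrium if $r(s)=0$.

\begin{definition}
For $Q\subset P$ and $z\in S$, the sub-game with free groups $Q$ is
$$
F=F(Q,z)=\{t\in S\mid t_{-Q}=z_{-Q}\},
$$
regarded as a game among the members of these groups. Its defect is
$$
d(F)=\min_{t\in F}\max_{p\in Q}r_p(t),
$$
with $d(F)=-\infty$ when $Q=\varnothing$. The sub-game is proper if $Q\neq P$.
\end{definition}

Thus a sub-game has an $\epsilon$-equilibrium of its own exactly when its defect is at most $\epsilon$.

\subsection{Grouped satisficing path}

Fix $\epsilon\geq0$, which is mostly suppressed from the notation. Put
$$
U_p=\{s\in S\mid r_p(s)>\epsilon\},\qquad D(s)=\{p\in P\mid s\in U_p\},\qquad T(s)=F(D(s),s).
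$$
Each $U_p$ is open. The groups in $D(s)$ are called unsatisfied at $s$.

\begin{definition}
A grouped $\epsilon$-satisficing path, or simply a path, is a sequence $(s^k)$ with $s^{k+1}\in T(s^k)$ at every step. The game has the $\epsilon$-path property if every joint strategy is the start of a finite path that ends at an $\epsilon$-equilibrium.
\end{definition}

\begin{definition}
A mesh is a choice of an open cover of each $S_p$. A step from $s$ to $t$ is small if, for every $p$, some member of the cover of $S_p$ contains both $s_p$ and $t_p$. A path is elementary if each step is small and changes the strategy of at most one group.
\end{definition}

In metric spaces, covers by open balls of radius $\delta/2$ force every revision to have length less than $\delta$.

\subsection{Two key definitions}

\begin{definition}[Leaves]\label{definition:leaf}
A $p$-slide is a continuous curve $[0,1]\to U_p$, possibly constant, along which only the strategy of group $p$ varies. For $Q\subset P$, let $L_Q(s)$ consist of $s$ and all points joined to $s$ by a finite chain of slides by groups in $Q$. Let
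$$
A_Q(s)=\{p\in Q\mid L_Q(s)\cap U_p\neq\varnothing\}.
$$
The set $L(s)=L_P(s)$ is the leaf of $s$, and $A(s)=A_P(s)$ is its set of active groups. A leaf $L$ is sealed if $T(t)\subset L$ for all $t\in L$.
\end{definition}

Slides can be reversed. So the sets $L_Q(s)$ partition $S$, and $A_Q$ is constant on each of them. For any mesh, a fine subdivision of $[0,1]$ turns a slide into an elementary path. Hence \emph{any two points of a leaf are joined by a finite elementary path}. No slide passes through an $\epsilon$-equilibrium, so each $\epsilon$-equilibrium is a sealed leaf by itself.

\begin{definition}[Traps]
A sub-game $F=F(Q,z)$ is a trap if $D(t)\subset Q$ for all $t\in F$.
\end{definition}

No path leaves a trap. The whole game is a trap, and the traps with $Q=\varnothing$ are the $\epsilon$-equilibria. A trap contains an $\epsilon$-equilibrium of $G$ exactly when its defect is at most $\epsilon$.

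\begin{remark}\label{remark:general}
Section~\ref{section:topology} and Theorems~\ref{theorem:exact} and~\ref{theorem:threshold} use only the continuity of the functions $r_p$. They therefore hold for arbitrary continuous measures of dissatisfaction $r_p:S\to[0,\infty)$.
\end{remark}

\section{Topological properties}\label{section:topology}

The two theorems of this section rest on two lemmas. Lemma~\ref{lemma:leaf} describes the shape of a leaf. Lemma~\ref{lemma:cube} turns a count at the vertices of a cube into a step after which several groups are satisfied at once.

\begin{lemma}\label{lemma:leaf}
Let $Q\subset P$ and $s\in S$.
\begin{enumerate}
\item For each $p\in Q$, the set $\{t\in S\mid p\in A_Q(t)\}$ is open.
\item $L_Q(s)$ is a relatively open subset of the sub-game $F(A_Q(s),s)$.
\item Starting from $L_\varnothing(s)=\{s\}$, the following recursion holds:
\begin{align}
A_Q(s)&=\{p\in Q\mid L_{Q\setminus\{p\}}(s)\cap U_p\neq\varnothing\},\label{equation:A}\\
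Y_Q(s)&=\{t\in F(A_Q(s),s)\mid A_Q(t)=A_Q(s)\},\label{equation:Y}\\
L_Q(s)&=\text{the connected component of $s$ in $Y_Q(s)$}.\label{equation:L}
\end{align}
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{appendix:leaf}. Its main point is that a chain of slides survives a small perturbation of its starting point.

For $v\in\{0,1\}^n$, write $|v|=\sum_jv_j$.

\begin{lemma}\label{lemma:cube}
Let $n\geq1$, let $O_1,\ldots,O_n$ be relatively open subsets of $C=[0,1]^n$, and put $E=C\setminus\bigcup_jO_j$. Let $Z\subset C$. Suppose that, for each $j$, the indicator $1_Z$ is constant on every segment that is parallel to the $j$-th axis and contained in $O_j$. If
$$
\sum_{v\in\{0,1\}^n}(-1)^{|v|}\,1_Z(v)\neq0,
$$
then there are $x\in Z$ and $e\in E$ such that $e_j=x_j$ for every $j$ with $x\notin O_j$.
\end{lemma}

The proof is given in Appendix~\ref{appendix:cube}. The alternating sum is identified with a Brouwer degree, and a homotopy shows that this degree would vanish if no such pair existed.

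\begin{theorem}\label{theorem:sealed}
From every joint strategy, some finite path leads into a sealed leaf. The sealed leaves are exactly the minimal non-empty subsets of $S$ that no path can leave.
\end{theorem}

\begin{proof}
Let $L=L(s)$ and $A=A(s)$, and suppose that $L$ is not sealed. Choose $t\in L$ with $T(t)\not\subset L$. Since $D(t)\subset A$, the set $T(t)$ lies in $F(A,s)$. By Lemma~\ref{lemma:leaf}(2), $L\cap T(t)$ is a non-empty, proper, relatively open subset of $T(t)$. As $T(t)$ is connected, there is a point $t'\in T(t)\setminus L$ in the closure of $L$.

Let $p\in A(t')$. The set $\{u\mid p\in A(u)\}$ is an open neighborhood of $t'$ by Lemma~\ref{lemma:leaf}(1). It therefore meets $L$, which gives $p\in A$. So $A(t')\subset A$. If equality held, then $L(t')$ would be a neighborhood of $t'$ in $F(A,t')=F(A,s)$. It would then meet $L$, contrary to $t'\notin L$.

Thus a finite path leads from $s$, through $t$, to a leaf with strictly fewer active groups. After at most $|P|$ repetitions, a sealed leaf is reached.

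A sealed leaf cannot be left, and it is minimal because any two of its points are joined by a path. Conversely, by the first assertion, every non-empty set that cannot be left contains a whole sealed leaf. If the set is minimal, it equals that leaf.
\end{proof}

\begin{theorem}\label{theorem:trap}
For every leaf $L\neq S$ there is a proper trap $F=F(Q,z)$ with the following property. For every $y\in F$ and every neighborhood $V$ of $y$ in $S$, there are
$$
s\in L\cap V\quad\text{and}\quad t\in T(s)\cap V\quad\text{with}\quad D(t)\subset Q.
$$
In particular, $F$ is contained in the closure of $L$.
\end{theorem}

\begin{proof}
\textbf{Choice of the frozen groups.} For non-empty $K\subset P$, points $a,b\in S_K$ and $w\in S_{P\setminus K}$, define the mixed difference
$$
\Delta_K(a,b;w)=\sum_{v\in\{0,1\}^K}(-1)^{|v|}\,1_L(c^v,w),\qquad
c^v_p=\begin{cases}a_p,&v_p=0,\\ b_p,&v_p=1.\end{cases}
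$$
The function $1_L$ is not constant, so it takes different values at two points that differ in only one group. Hence $\Delta_K\not\equiv0$ for some singleton $K$. Choose $K$ maximal under inclusion with $\Delta_K\not\equiv0$, and put $Q=P\setminus K$.

If $w$ and $w'$ differ only in a group $q\in Q$, then $\Delta_K(a,b;w)-\Delta_K(a,b;w')$ is a value of $\Delta_{K\cup\{q\}}$, and so is zero. It follows that \emph{$\Delta_K(a,b;w)$ does not depend on $w$}. Write it as $\Delta_K(a,b)$, and fix $a,b$ with $\Delta_K(a,b)\neq0$.

\textbf{Choice of the frozen strategies.} For $p\in K$ choose a continuous curve $\gamma_p:[0,1]\to S_p$ from $a_p$ to $b_p$, and put $\gamma(x)=(\gamma_p(x_p))_{p\in K}$. For a box $B=\prod_{p\in K}[\alpha_p,\beta_p]\subset[0,1]^K$, let
$$
m(B)=\Delta_K(\gamma(\alpha),\gamma(\beta)).
$$
If $B$ is cut in two along one coordinate, then $m(B)$ is the sum of the values of $m$ on the halves, because the terms on the common face cancel. Since $m([0,1]^K)\neq0$, repeated bisection gives nested cubes $B_k$ of side $2^{-k}$ with $m(B_k)\neq0$. Let $\theta$ be their common point. Choose $z$ with $z_K=\gamma(\theta)$, and put $F=F(Q,z)$.

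Fix $y\in F$ and a neighborhood $V$ of $y$. The map $\iota(x)=(\gamma(x),y_Q)$ is continuous and $\iota(\theta)=y$. So $\iota(B_k)\subset V$ for some $k$. Define
$$
Z=B_k\cap\iota^{-1}(L),\qquad O_p=B_k\cap\iota^{-1}(U_p)\quad(p\in K).
$$
A segment in $O_p$ parallel to the $p$-th axis is mapped to a $p$-slide, so $1_Z$ is constant on it. Since $\Delta_K$ does not depend on $w$, the alternating sum of $1_Z$ over the vertices of $B_k$ is $m(B_k)\neq0$, whichever $y\in F$ was chosen.

\textbf{$F$ is a trap.} Suppose that $y\in F\cap U_p$ for some $p\in K$, and take $V=U_p$ above. Then $O_p=B_k$, so $1_Z$ has equal values at the two ends of each edge in direction $p$. The alternating sum is then zero, a contradiction.

\textbf{The final step.} For general $y$ and $V$, apply Lemma~\ref{lemma:cube} to the rescaled cube $B_k$. With the resulting points $x$ and $e$, put $s=\iota(x)$ and $t=\iota(e)$. Then $s\in L\cap V$ and $t\in V$. These joint strategies differ only in groups that are unsatisfied at $s$, so $t\in T(s)$. Since $e$ lies in no $O_p$, every group in $K$ is satisfied at $t$.
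\end{proof}

\begin{remark}
The maximality of $K$ is what removes the need for convexity. It makes the same non-zero count appear at every point of the trap. The free groups can therefore be placed at any equilibrium of their sub-game, and no fixed point argument has to be applied to them.
\end{remark}

\section{Existence of paths}\label{section:existence}

Theorem~\ref{theorem:exact} answers Question~\ref{question}. Theorem~\ref{theorem:threshold} expresses the answer through sub-games alone, except in one borderline case. Theorem~\ref{theorem:decide} concerns computability. It is followed by four corollaries and an example, whose proofs are in the Appendix.

\begin{theorem}\label{theorem:exact}
Let $\epsilon\geq0$, and let $L=L_P$ be given by the recursion \eqref{equation:A}--\eqref{equation:L}. The game has the $\epsilon$-path property if and only if
\begin{equation}\label{equation:criterion}
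\forall s\in S,\qquad r(s)>\epsilon\ \Rightarrow\ \exists t\in L(s),\quad T(t)\not\subset L(s).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:leaf}(3), the recursion produces the leaves.

\textbf{Sufficiency.} By Theorem~\ref{theorem:sealed}, every joint strategy has a finite path to a point $s$ whose leaf is sealed. Condition \eqref{equation:criterion} then gives $r(s)\leq\epsilon$.

\textbf{Necessity.} Suppose that $r(s)>\epsilon$ and that $L(s)$ is sealed. Every path from $s$ stays in $L(s)$. This leaf contains no $\epsilon$-equilibrium, since each $\epsilon$-equilibrium is a leaf by itself.
\end{proof}

\begin{theorem}\label{theorem:threshold}
Fix $\epsilon\geq0$ and a mesh. The following are equivalent.
\begin{enumerate}
\item[(a)] Every trap has defect at most $\epsilon$.
\item[(b)] For every initial joint strategy and every $\delta>0$, some finite grouped $\epsilon$-satisficing path ends at an $(\epsilon+\delta)$-equilibrium.
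\item[(c)] Statement (b) holds with elementary paths.
\end{enumerate}
Moreover, suppose that $G$ has an $\epsilon$-equilibrium and that every proper trap has defect less than $\epsilon$. Then $G$ has the $\epsilon$-path property. The path can be chosen so that all steps are small and only the last step changes more than one group.
\end{theorem}

\begin{proof}
Clearly (c) implies (b). If a trap $F$ has $d(F)>\epsilon$, then $r\geq d(F)$ along every path that starts in $F$. So (b) implies (a).

Assume (a), and let $L$ be the leaf of the initial joint strategy. The closure of $L$ contains a trap. This follows from Theorem~\ref{theorem:trap} if $L\neq S$, and otherwise $S$ is such a trap. By (a), the closure of $L$ contains an $\epsilon$-equilibrium. So the open set $\{r<\epsilon+\delta\}$ meets $L$. Every point of $L$ is reached by a finite elementary path, which proves (c).

For the last assertion, if $L=S$ then $L$ contains an $\epsilon$-equilibrium and nothing more is needed. Otherwise take the proper trap $F=F(Q,z)$ of Theorem~\ref{theorem:trap}. By hypothesis there is $y\in F$ with $r_q(y)<\epsilon$ for all $q\in Q$. Choose a neighborhood $V$ of $y$ on which these inequalities persist and which lies in a product of members of the mesh. Theorem~\ref{theorem:trap} gives $s\in L\cap V$ and $t\in T(s)\cap V$ with $D(t)\subset Q$. All groups in $Q$ are satisfied on $V$, so $D(t)=\varnothing$. An elementary path to $s$, followed by the small step to $t$, is the required path.
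\end{proof}

A game is called semi-algebraic if each $S_i$ and the graph of each $g_i$ are given by finite Boolean combinations of polynomial inequalities with rational coefficients. Assumption~\ref{assumption} remains in force.

\begin{theorem}\label{theorem:decide}
\begin{enumerate}
\item For a semi-algebraic game with a group set, the set of $\epsilon\geq0$ for which the $\epsilon$-path property holds is a finite union of points and intervals. An algorithm computes this set from the game.
\item No algorithm decides, given a semi-algebraic game and a rational joint strategy $s$, whether a finite $0$-satisficing path leads from $s$ to an equilibrium. This holds already for four ungrouped players with continuous piecewise linear payoffs on boxes.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{appendix:decide}. The first part holds because \eqref{equation:criterion} does not quantify over the length of a path. For the second part, a probabilistic automaton is simulated by two players who revise in turn.

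\begin{corollary}\label{corollary:subgame}
Every sub-game of $G$ has an equilibrium if and only if every sub-game of $G$, including $G$ itself, has the $\epsilon$-path property for every $\epsilon>0$. In that case, for any mesh, the paths can be chosen with small steps, of which only the last changes more than one group.
\end{corollary}

Corollary~\ref{corollary:subgame} is proved in Appendix~\ref{appendix:corollaries}, as are the next three. It answers the second open problem of \cite{FHWW}, on positive $\epsilon$, and it allows best response sets to be non-convex or disconnected.

Following \cite{FHWW}, a function on a product of convex sets is partially analytic if it is real analytic on each segment along which only one player's strategy varies.

\begin{corollary}\label{corollary:analytic}
Let $\epsilon=0$. Suppose that each $S_i$ is a convex compact subset of a topological vector space, and that each $g_i$ is continuous and partially analytic. Then $G$ has the $0$-path property if and only if every trap contains an equilibrium. In that case, for any mesh, the paths can be chosen with small steps.
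\end{corollary}

Thus the existence theorem of \cite{FHWW} becomes an equivalence once its hypothesis is imposed on traps only. It also survives the neighborhood restriction raised in the third open problem of that paper.

Next, consider a discounted Markov game with finitely many players, states and actions. Let $\Pi_i$ be the set of stationary mixed policies of player $i$, with the maximum norm. Let $W_i(x,\pi)$ be the expected discounted payoff of $i$ from state $x$. Player $i$ is satisfied at $\pi$ if
$$
R_i(\pi)=\max_x\max_{\sigma_i\in\Pi_i}\big(W_i(x,\sigma_i,\pi_{-i})-W_i(x,\pi)\big)\leq\epsilon.
$$
A \emph{$\kappa$-accurate model} for $i$ is a continuous map $f_i:\Theta_i\to\Pi_i$ such that $\Theta_i$ is a space as in Assumption~\ref{assumption} and every policy is within $\kappa$ of the image. For example, $\Theta_i$ may be a box of weights of a sufficiently expressive neural network.

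\begin{corollary}\label{corollary:markov}
For every such Markov game and every $\epsilon>0$ there is $\kappa>0$ with the following property. For any $\kappa$-accurate models, any mesh on the parameter spaces and any initial parameters, a finite $\epsilon$-satisficing path of small parameter revisions ends at an $\epsilon$-equilibrium of the Markov game.
\end{corollary}

Finally, suppose that the $S_i$ are metrizable, and fix Borel probability measures $\mu_p$ of full support on the $S_p$. In each period of \emph{blind search}, one group $p$ is drawn uniformly. If it is unsatisfied, it adopts a sample from $\mu_p$. All draws are independent.

\begin{corollary}\label{corollary:blind}
Blind search satisfies $\inf_k r(s^k)\leq\epsilon$ almost surely from every initial joint strategy if and only if every trap has defect at most $\epsilon$. Hence, if any $\epsilon$-satisficing algorithm has this guarantee in a game, so does blind search.
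\end{corollary}

The following example shows that the strict inequality in Theorem~\ref{theorem:threshold} cannot in general be relaxed. It also shows that analyticity is needed in Corollary~\ref{corollary:analytic} and in \cite[Theorem~2]{FHWW}.

\begin{proposition}\label{proposition:example}
There is a three-player game with $C^\infty$ payoffs on boxes in which every sub-game has an equilibrium, but no $0$-satisficing path leads from a non-equilibrium to an equilibrium.
\end{proposition}

The game is constructed in Appendix~\ref{appendix:example}.

\section{Discussion}\label{section:discussion}

On a finite graph, a set of absorbing vertices is reachable from everywhere exactly when there are no other sink components. On an infinite state space, sink components need not exist, and Theorem~\ref{theorem:decide}(2) shows that reachability along satisficing paths is not even computable. Nevertheless, by Theorem~\ref{theorem:sealed} and Lemma~\ref{lemma:leaf}, sinks can always be reached, they are open connected pieces of sub-games, and a finite recursion finds them.

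For the design of MARL algorithms, Theorem~\ref{theorem:threshold} says that large steps, simultaneous revisions and knowledge of the other agents' payoffs do not enlarge the class of games in which equilibrium can be approached from everywhere. This is compatible with the impossibility theorems of \cite{HM03,MPPS}, which concern the convergence of deterministic dynamics. No convergence or running time is claimed here. In particular, Corollary~\ref{corollary:blind} guarantees visits arbitrarily near the $\epsilon$-equilibria, and does not assert that the search stays there.

Connectedness is essential. Hart and Mas-Colell \cite{HM06} gave a $3\times3$ game with payoffs in $\{0,1\}$ whose unique pure equilibrium cannot be entered by a satisficing step from any other joint strategy; see also \cite[Figure~3]{YHAPY}. All its sub-games, in the sense used here, have equilibria. Yet statement (b) of Theorem~\ref{theorem:threshold} fails in it for every $\epsilon<1$.

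\textbf{Open problems.} The algorithm of Theorem~\ref{theorem:decide} applies cylindrical decomposition in $|P|$ nested rounds. What is the true complexity of deciding the $\epsilon$-path property?

Theorem~\ref{theorem:exact} allows steps of any size. In the borderline case, where a proper trap has defect exactly $\epsilon$, which games have finite paths of small steps for every mesh? Corollary~\ref{corollary:analytic} settles this only for partially analytic payoffs and $\epsilon=0$.

\textbf{Conclusion.} Under Assumption~\ref{assumption}, finite grouped $\epsilon$-satisficing paths to $\epsilon$-equilibrium exist from every initial joint strategy if and only if every sealed leaf is an $\epsilon$-equilibrium. This condition is decidable in semi-algebraic games. The $\epsilon$-equilibria can be approached from every initial joint strategy if and only if every trap contains one.

\newpage
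\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{section:topology}}

\subsection{Proof of Lemma~\ref{lemma:leaf}}\label{appendix:leaf}

\begin{proposition}\label{proposition:stable}
Suppose that a chain of slides leads from $s$ to $t$, and let $M$ be the set of groups that slide in it. Then every $s'$ in some neighborhood of $s$ is joined to $(t_M,s'_{-M})$ by a chain of slides by groups in $M$.
\end{proposition}

\begin{proof}
The empty chain is trivial. Consider a single $p$-slide, and let $X\subset S_p$ be the compact set that it traces. Then $X\times\{s_{-p}\}\subset U_p$. By the tube lemma, there are open sets $W\supset X$ and $N\ni s_{-p}$ with $W\times N\subset U_p$. Replace $W$ by its path component containing $X$, which is open because $S_p$ is locally path-connected. Every $s'\in W\times N$ is then joined to $(t_p,s'_{-p})$ by a $p$-slide.

The map $s'\mapsto(t_p,s'_{-p})$ is continuous and sends $s$ to $t$. So the statement for longer chains follows by induction on the number of slides.
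\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:leaf}]
\textbf{Part 1.} Let $p\in A_Q(s)$, and take a chain of slides by groups in $Q$ from $s$ to some $t\in U_p$. For $s'$ near $s$, the point $(t_M,s'_{-M})$ of Proposition~\ref{proposition:stable} lies in $L_Q(s')$ and in the open set $U_p$. So $p\in A_Q(s')$.

\textbf{Part 2.} Put $A=A_Q(s)$. Any group in $Q$ that slides within $L_Q(s)$ belongs to $A$, so $L_Q(s)\subset F(A,s)$.

For each $p\in A$, follow a chain within $L_Q(s)$ from $s$ to a point of $U_p$, perform the constant $p$-slide there, and return along the reversed chain. Together these form a chain from $s$ to $s$ with $M=A$. By Proposition~\ref{proposition:stable}, every $s'$ near $s$ is joined to $(s_A,s'_{-A})$. This point is $s$ when $s'\in F(A,s)$. So $L_Q(s)$ is a neighborhood of $s$ in $F(A,s)$. The same argument applies at every point of $L_Q(s)$.

\textbf{Part 3.} If a chain from $s$ ends in $U_p$ and contains a $p$-slide, then the part before its first $p$-slide also ends in $U_p$. This proves \eqref{equation:A}.

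The set $Y_Q(s)$ defined by \eqref{equation:Y} is partitioned by the sets $L_Q(t)$ with $t\in Y_Q(s)$. Each of them is path-connected, and is open in $F(A,s)$ by Part~2. They are therefore the connected components of $Y_Q(s)$, which proves \eqref{equation:L}.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:cube}}\label{appendix:cube}

Three standard properties of the Brouwer degree $\deg(H,\Omega,0)$ are used, where $\Omega\subset\mathbb{R}^n$ is bounded and open and $H$ has no zero on $\partial\Omega$ \cite[Chapter~1]{Deimling}. The degree is invariant under homotopies without zeros on $\partial\Omega$. It vanishes if $H$ has no zero in $\Omega$. If $H$ is smooth and its zeros in $\Omega$ are non-degenerate, it is the sum of the signs of the Jacobian determinants at these zeros.

\begin{proof}[Proof of Lemma~\ref{lemma:cube}]
Suppose that no pair $(x,e)$ as in the statement exists. Then $Z\cap E=\varnothing$, since otherwise one could take $x=e$.

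Choose continuous functions $\rho_j:C\to[0,\infty)$ that are positive exactly on $O_j$. For instance, take the distance to $C\setminus O_j$, or the constant $1$ if $O_j=C$. Put $\rho=\max_j\rho_j$, so that $E=\{\rho=0\}$. Define
$$
\Gamma=\{x\in C\mid\text{for every $j$, either }x_j\in\{0,1\}\text{ or }2\rho_j(x)\geq\rho(x)\}.
$$
This set is compact and contains all vertices of $C$. By its definition,
\begin{equation}\label{equation:boundary}
x\in\Gamma\setminus E\ \text{ and }\ x\notin O_j\quad\Rightarrow\quad x_j\in\{0,1\}.
\end{equation}

\textbf{The function $1_Z$ is locally constant on $\Gamma$.} First let $e\in E$. For all $x$ sufficiently near $e$, the condition $x_j\in\{0,1\}$ forces $x_j=e_j$. If such an $x$ belonged to $\Gamma\cap Z$, then $x\notin E$, and \eqref{equation:boundary} would make $(x,e)$ a pair as in the statement. So $1_Z$ vanishes on $\Gamma$ near $e$.

Now let $x\in\Gamma\setminus E$ and $J=\{j\mid x\in O_j\}$. For $j\notin J$, one has $2\rho_j(x)=0<\rho(x)$. Choose a neighborhood $N$ of $x$ in $C$, a product of intervals of length less than $1$, such that
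$$
N\subset O_j\ \text{ for }j\in J,\qquad 2\rho_j<\rho\ \text{ on $N$ for }j\notin J.
$$
Let $x'\in\Gamma\cap N$. For $j\notin J$, both $x_j$ and $x'_j$ lie in $\{0,1\}$, so they are equal. The coordinates in $J$ can be changed from $x_j$ to $x'_j$ one at a time, along segments in $N\subset O_j$. By hypothesis, $1_Z(x')=1_Z(x)$.

\textbf{The degree argument.} It follows that $\Gamma\cap Z$ and $\Gamma\setminus Z$ are disjoint compact sets. Choose a bounded open set $\Omega\subset\mathbb{R}^n$ that contains $\Gamma\cap Z$ and whose closure misses $\Gamma\setminus Z$. Then $\partial\Omega\cap\Gamma=\varnothing$.

Put $\varphi_j=\max\{0,2\rho_j-\rho\}$, and note that $\max_j\varphi_j=\rho$. Extend each $\varphi_j$ to $\mathbb{R}^n$ by composing it with the nearest point projection onto $C$. For $\lambda\geq0$, define $H_\lambda:\mathbb{R}^n\to\mathbb{R}^n$ by
$$
H_\lambda(x)_j=x_j(1-x_j)-\lambda\varphi_j(x).
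$$
At a zero of $H_\lambda$, each $x_j(1-x_j)$ is non-negative, so $x\in C$. Moreover, $x_j\notin\{0,1\}$ implies $\varphi_j(x)>0$. Hence all zeros lie in $\Gamma$, and none lies on $\partial\Omega$.

The compact set $\Gamma\cap Z$ misses $E$, so $\rho\geq c$ on it for some $c>0$. Since $x_j(1-x_j)\leq1/4$, the map $H_\lambda$ has no zero in $\Omega$ once $\lambda c>1/4$. By homotopy invariance, $\deg(H_0,\Omega,0)=0$.

On the other hand, the zeros of $H_0$ in $\Omega$ are exactly the vertices $v$ that belong to $Z$. The Jacobian determinant at $v$ is $\prod_j(1-2v_j)=(-1)^{|v|}$. So
$$
\deg(H_0,\Omega,0)=\sum_{v\in\{0,1\}^n}(-1)^{|v|}\,1_Z(v)\neq0,
$$
a contradiction.
\end{proof}

\section{Proofs for Section~\ref{section:existence}}

\subsection{Proof of Theorem~\ref{theorem:decide}}\label{appendix:decide}

Two standard facts are used \cite[Chapters~5 and~11]{BPR}. First, quantifiers can be eliminated effectively from first-order formulas over the ordered field $\mathbb{R}$. Second, a cylindrical decomposition of a semi-algebraic set $Y\subset\mathbb{R}^m\times\mathbb{R}^n$ can be computed. It partitions $Y$ into finitely many semi-algebraic cells $X$, each of whose fibers $X_u=\{x\mid(u,x)\in X\}$ is empty or connected. The next proposition is a standard consequence.

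\begin{proposition}\label{proposition:components}
From a formula for $Y$, one can compute a formula in $(u,x,x')$ stating that $x$ and $x'$ lie in the same connected component of $Y_u$.
\end{proposition}

\begin{proof}
Call two cells adjacent at $u$ if the fiber of one meets the closure of the fiber of the other. This is a first-order condition on $u$. Group the non-empty fibers into classes linked by chains of adjacencies. The union of each class is connected and closed in $Y_u$. There are finitely many classes, so these unions are the components. Only chains without repetition need to be considered, and a finite disjunction over them gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:decide}(1)]
Treat $\epsilon$ as a free variable. The relations $s\in U_p$ and $t\in T(s)$ are first-order. A formula for $t\in L_Q(s)$ is constructed by induction on $|Q|$, starting from $t=s$ for $Q=\varnothing$.

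Given the formulas for smaller sets, \eqref{equation:A} yields a formula for $p\in A_Q(s)$, for each $p\in Q$. Then \eqref{equation:Y} yields a formula for $t\in Y_Q(s)$. By \eqref{equation:L} and Proposition~\ref{proposition:components}, applied with the parameter $u=(\epsilon,s)$, a formula for $t\in L_Q(s)$ follows.

Condition \eqref{equation:criterion} is therefore a computable first-order formula in the single variable $\epsilon$. Eliminating its quantifiers describes a finite union of points and intervals. By Theorem~\ref{theorem:exact}, this is the required set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:decide}(2)]
A probabilistic automaton consists of rational column-stochastic $n\times n$ matrices $M_1,\ldots,M_m$, a rational probability vector $\pi$, and a vector $\eta\in\{0,1\}^n$. For a word $\omega=\alpha_1\cdots\alpha_\ell$ put $M_\omega=M_{\alpha_\ell}\cdots M_{\alpha_1}$. Given these data and a rational $\lambda\in(0,1)$, it is undecidable whether $\eta\cdot M_\omega\pi>\lambda$ for some non-empty word \cite{Paz,BC}.

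Replace $\eta$ by $\mathbf{1}-\eta$ and $\lambda$ by $1-\lambda$. Then add a new initial state, at which $\eta$ equals $1$, and from which the letter $\alpha$ leads to the old distribution $M_\alpha\pi$. This shows that the following problem is undecidable:
\begin{equation}\label{equation:word}
\text{given that }\eta\cdot\pi=1,\text{ is there a word $\omega$ with }\eta\cdot M_\omega\pi<\lambda\,?
\end{equation}

\textbf{The game.} Player $1$ chooses $(u,c_1)$ and player $2$ chooses $(v,c_2)$, both from $[0,2]^n\times[0,1]$. Players $3$ and $4$ choose $c_3$ and $c_4$ from $[0,1]$. Write $\|u\|=\sum_ku_k$, and put
\begin{align*}
h(u,v)&=\max\Big\{0,\ 1-\|u\|,\ \max_\alpha\min_k(v-M_\alpha u)_k\Big\},\\
\tau(u,v)&=\max\{0,\ \eta\cdot u-\lambda,\ \eta\cdot v-\lambda\}.
\end{align*}
The payoffs are
$$
g_1=-\min\{c_1,h(u,v)\},\qquad g_2=-\min\{c_2,h(v,u)\},
$$
$$
g_4=-g_3=\min\{\tau(u,v),|c_3-c_4|\}.
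$$
The initial joint strategy has $u=0$, $v=\pi$ and all $c_i=1$.

Player $1$ is unsatisfied exactly when $c_1>0$ and $h(u,v)>0$, and symmetrically for player $2$. If $\tau=0$, then players $3$ and $4$ are satisfied. If $\tau>0$, then player $3$ is satisfied only when $c_3=c_4$, and in that case player $4$ is not. So every equilibrium has $\tau=0$.

\textbf{A path yields a word.} Inequalities between vectors are understood in every coordinate. Call $x$ \emph{certified} if $x=\pi$, or $x>M_\omega\pi$ for some word $\omega$. A certified vector has $\|x\|\geq1$.

Suppose that at least one of $u,v$ is certified and that $h(u,v)>0$. Then $v$ is certified. This is immediate if $u$ is not certified. If $u$ is certified, then $\|u\|\geq1$, so $v>M_\alpha u\geq M_\alpha M_\omega\pi$ for some letter $\alpha$ and some possibly empty word $\omega$. In the same way, $h(v,u)>0$ implies that $u$ is certified.

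If both values were positive, both vectors would be certified. Then $v>M_\alpha u$ and $u>M_\beta v$ for some $\alpha,\beta$, giving $\|v\|>\|u\|>\|v\|$, which is impossible. So a step changes at most one of $u,v$, and when it does, the other is certified. Since $v$ is certified initially, at least one of them is certified all along the path.

At an equilibrium, the certified vector $x$ has $\eta\cdot x\leq\lambda<1$, so $x\neq\pi$. Hence $x>M_\omega\pi$ for some $\omega$. Since $\eta\neq0$, this gives $\eta\cdot M_\omega\pi<\lambda$.

\textbf{A word yields a path.} Let $\alpha_1\cdots\alpha_\ell$ solve \eqref{equation:word}, so that $\ell\geq1$. Put $x^0=\pi$ and $x^j=M_{\alpha_j}x^{j-1}+\delta\mathbf{1}$. For small $\delta>0$, all $x^j$ lie in $[0,2]^n$ and $\eta\cdot x^\ell<\lambda$.

Player $1$ is initially unsatisfied and sets $u=x^1$. Since $h(x^{j-1},x^j)\geq\delta$, the holder of $x^{j-1}$ is unsatisfied whenever the other player holds $x^j$. So players $1$ and $2$ can adopt $x^1,\ldots,x^\ell$ alternately, keeping $c_1=c_2=1$. Finally, the holder of $x^{\ell-1}$ sets both its vector and its scalar to zero. Then $\tau=0$ and $h(x^\ell,0)=0$, so all four players are satisfied.
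\end{proof}

\subsection{Proofs of the corollaries}\label{appendix:corollaries}

\begin{proof}[Proof of Corollary~\ref{corollary:subgame}]
Suppose that every sub-game has an equilibrium, and let $\epsilon>0$. Then all defects are at most $0<\epsilon$. Each sub-game satisfies Assumption~\ref{assumption}, and its own sub-games are sub-games of $G$. So the last assertion of Theorem~\ref{theorem:threshold} applies to it.

Conversely, a sub-game $F$ with the $\epsilon$-path property for all $\epsilon>0$ has $d(F)\leq0$. The minimum defining $d(F)$ is attained, so $F$ has an equilibrium.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:analytic}]
Necessity holds because no path leaves a trap. Sufficiency adapts the maximal count argument of \cite{YAPY,FHWW} to small steps.

First, \emph{for a sub-game $F$ and a free group $p$, the set $U_p\cap F$ is empty or dense in $F$}. This follows from \cite[Lemma~2]{FHWW}, whose argument is as follows. Suppose that a player $i\in p$ best responds on a non-empty open product $\prod_jO_j$ in $F$. Then $g_i(a,t_{-i})-g_i(b,t_{-i})$ vanishes for $(a,b,t_{-i})\in O_i\times O_i\times O_{-i}$. A segment from a point of $O_j$ to any point of $S_j$ has an initial piece in $O_j$. So analyticity allows the factors to be enlarged to the full strategy sets, one at a time. Hence $i$ best responds throughout $F$.

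Let $R$ be the set of points reachable from the initial joint strategy by finitely many small steps. Choose $u\in R$ for which $Q=D(u)$ has maximal cardinality. Put
$$
F=F(Q,u),\qquad W=\{t\in F\mid Q\subset D(t)\}.
$$
By the preceding paragraph, $W$ is open and dense in $F$.

Call the intersection of $F$ with a product of members of the mesh a block. A block that meets $R\cap W$ lies in $R$, by one small step. Let $\Omega\subset R$ be the union of these blocks. It is open in $F$ and contains $u$. It is also closed in $F$. Indeed, a block around a point of its closure meets $\Omega$ in a non-empty open set, and so meets $\Omega\cap W\subset R\cap W$. By connectedness, $F=\Omega\subset R$.

By maximality, $D(t)=Q$ for all $t\in W$. So, for $p\notin Q$, the open set $U_p$ misses $W$, and therefore misses $F$. Thus $F$ is a trap. It contains an equilibrium by hypothesis, and this equilibrium lies in $R$.
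\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:markov}]
Let $\beta_i<1$ be the discount factor of player $i$. Let $K_\pi$ be the transition matrix and $\bar g_{i,\pi}$ the vector of expected stage payoffs under $\pi$. Then $W_i(\cdot,\pi)=(\mathrm{Id}-\beta_iK_\pi)^{-1}\bar g_{i,\pi}$ is continuous in $\pi$. So each $R_i$ is uniformly continuous on the compact set $\prod_j\Pi_j$. Choose $\kappa>0$ such that $|R_i(\pi)-R_i(\pi')|<\epsilon$ for all $i$ whenever $\pi$ and $\pi'$ are within $\kappa$.

By Remark~\ref{remark:general}, Theorem~\ref{theorem:threshold} may be applied to the spaces $\Theta_i$ and the functions $r_i(\theta)=R_i((f_j(\theta_j))_{j\in I})$. Freeze the parameters of the players outside a non-empty set $Q$. Averaging payoffs and transitions over their policies gives a finite discounted Markov game among the players in $Q$. By Fink's theorem \cite{Fink}, this game has a stationary profile that is an equilibrium from every initial state. At that profile, $R_i=0$ for all $i\in Q$.

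Approximating these policies within $\kappa$ gives parameters with $r_i<\epsilon$ for all $i\in Q$. So every sub-game, including the whole game, has defect less than $\epsilon$. The last assertion of Theorem~\ref{theorem:threshold} gives the path.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:blind}]
A trap of defect above $\epsilon$ defeats every $\epsilon$-satisficing algorithm that starts in it. Suppose that there is no such trap. Fix $\delta>0$ and put $V=\{r<\epsilon+\delta\}$.

By Theorem~\ref{theorem:threshold}(c), applied with $\delta/2$, each $s$ has a finite path into $V$ in which one unsatisfied group revises at each step. The requirements that each revising group be unsatisfied, and that the last point lie in $V$, are open conditions on $s$ and on the newly adopted strategies. Since the $\mu_p$ have full support, there are an integer $\ell_s$ and a number $c_s>0$ such that, from every point near $s$, blind search visits $V$ within $\ell_s$ periods with probability at least $c_s$.

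By compactness, a single pair $(\ell,c)$ works for all initial points. By the Markov property, $V$ is avoided for $j\ell$ periods with probability at most $(1-c)^j$. So $V$ is visited almost surely. Letting $\delta$ tend to zero along a sequence completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{proposition:example}}\label{appendix:example}

\begin{proof}
Let $\psi(c)=e^{-1/c}$ for $c>0$ and $\psi(c)=0$ otherwise. This function is smooth and non-decreasing. Player $1$ chooses $a\in[0,1]$, player $2$ chooses $b\in[0,1]$, and player $3$ chooses $(c,w)\in[-1,1]\times[0,1]$. The groups are singletons, and
$$
g_1=-\psi(c)\,b^2(a-w)^2,\qquad g_2=-\psi(-c)\,a^2(b-w)^2,\qquad g_3=-g_1-g_2.
$$
Players $1$ and $2$ obtain their maximal payoff $0$ by copying $w$. So $r_1=-g_1$, $r_2=-g_2$ and $g_3=r_1+r_2$.

\textbf{Equilibria.} If $a=b=0$, then every player is indifferent among all its strategies. If $(a,b)\neq(0,0)$, then player $3$ can obtain a positive payoff, so $r_1+r_2>0$ whenever player $3$ is satisfied. Hence the equilibria are exactly the joint strategies with $a=b=0$.

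\textbf{No path enters an equilibrium.} Player $1$ is unsatisfied only if $c>0$ and $b>0$. Player $2$ is unsatisfied only if $c<0$ and $a>0$. So a step that changes $a$ leaves $b$ fixed and positive, and a step that changes $b$ leaves $a$ fixed and positive. The condition $(a,b)\neq(0,0)$ is therefore preserved along every path.

\textbf{Every sub-game has an equilibrium.} For one free player this follows from compactness. If players $1$ and $2$ are both free, take $a=b=0$.

If the free players are $1$ and $3$, take $a=1$, $c=-1$, and let $w$ be an endpoint of $[0,1]$ farthest from $b$. Player $1$ is then indifferent. Player $3$ receives $\psi(1)\max\{b,1-b\}^2$. This is optimal among the choices with $c\leq0$, while choices with $c>0$ yield at most $\psi(1)b^2$. So this is an equilibrium of the sub-game. The case of free players $2$ and $3$ is symmetric.
\end{proof}

\end{document}
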